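\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\Unl}{\mathsf{Unl}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\cut}{\mathrm{cut}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sketching Graphs with Large Error:\\ Optimal Spectral Bounds and a Separation from Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits it takes to store all cuts, or the whole Laplacian quadratic form, of a graph up to a large factor $\kappa$. We consider $n$-vertex graphs with weights in $[1,n]$, and $2\le\kappa\le 2^{\sqrt{\lg n}}$. For quadratic forms the answer is $\lg n!+\Theta(n\lg n/\kappa+n\lg\lg n)$, and the first term disappears if vertices may be renamed. This continues the small-error lower bound of Carlson, Kolla, Srivastava and Trevisan to large errors. Their lower bound for cuts has no such continuation: $\lg n!+O(2^{-\Omega(\sqrt\kappa)}n\lg n+n\lg\lg n)$ bits suffice for cuts. Both upper bounds come from a structure theorem. If auxiliary vertices are allowed, every weighted graph is approximated by a forest plus $O(n/k)$ edges, within $O(k)$ for quadratic forms and within $O(\lg^2k)$ for cuts, independently of $n$.
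\end{abstract}

\section{Introduction}
The Laplacian quadratic form of a weighted graph $G$ on a set $V$ of $n$ vertices is
\[ G(x):=x^TL_Gx=\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2 .\]
Its values on $\{0,1\}^V$ are the weights of the cuts of $G$. By the sparsification theorem of Batson, Spielman and Srivastava \cite{bss}, the form can be stored up to a factor $1\pm\epsilon$ in $O(n\lg n/\epsilon^2)$ bits. Carlson, Kolla, Srivastava and Trevisan \cite{ckst}, improving on \cite{andoni}, proved that this is optimal for $\epsilon=\omega(n^{-1/4})$, even for cuts. At small error, then, cuts and quadratic forms cost the same up to a constant factor.

We study how far this picture extends as the error grows. Roughly $\lg n!$ bits are always needed, since any multiplicative approximation reveals the connected components. But these bits only record the names of the vertices. The information about the shape of the graph lies in the excess over $\lg n!$, and the bounds of \cite{ckst} show an excess only when $\epsilon$ is below a small constant. We therefore count bits both with and without names.

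\begin{definition}
A function $f$ is a {\em $\kappa$-spectral sketch} of $G$ if
\[ G(x)\le f(x)\le\kappa\, G(x) \]
for all $x\in\R^V$. It is a {\em $\kappa$-cut sketch} if this holds for all $x\in\{0,1\}^V$.

Let $\Lab_\spec(n,\kappa)$ be the least value of $\lg|\mathcal F|$ over families $\mathcal F$ that contain a $\kappa$-spectral sketch of every graph on $\{1,\dots,n\}$ with edge weights in $[1,n]$. Let $\Unl_\spec(n,\kappa)$ be the least value when $\mathcal F$ need only contain a sketch of some relabeling of each such graph. Define $\Lab_\cut$ and $\Unl_\cut$ in the same way.
\end{definition}

Up to rounding, $\Lab$ is the worst-case number of bits in the model of \cite{ckst}, with $\kappa=(1+\epsilon)/(1-\epsilon)$. Since a relabeling can be stored explicitly,
\begin{equation}\label{eqn:labels}
\Lab-\lg n!\le\Unl .
\end{equation}

We show that for $2\le\kappa\le2^{\sqrt{\lg n}}$, in the spectral case both sides of \eqref{eqn:labels} are
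\[ \Theta\Big(\frac{n\lg n}{\kappa}+n\lg\lg n\Big) \qquad\text{(Theorem \ref{thm:specsize}).}\]
In the same range, for cuts both sides are
\[ \Omega(n\lg\lg n)\quad\text{and}\quad O\Big(\frac{n\lg n}{2^{c\sqrt\kappa}}+n\lg\lg n\Big)\qquad\text{(Theorem \ref{thm:cutsize}),}\]
where $c>0$ is an absolute constant. The two problems thus have different complexities at large error. For instance, let $\kappa$ be a large constant times $(\lg\lg n)^2$. An unlabeled cut sketch then takes $\Theta(n\lg\lg n)$ bits, while an unlabeled spectral sketch takes $\Theta(n\lg n/(\lg\lg n)^2)$.

The sketches have a concrete form. Each is a forest whose leaves are the vertices of $G$, together with $O(n/k)$ edges between its roots. For graphs with arbitrary nonnegative weights, such an object achieves $\kappa=O(k)$ for quadratic forms (Theorem \ref{thm:specskel}) and $\kappa=O(\lg^2k)$ for cuts (Theorem \ref{thm:cutskel}). These are existence results, and we make no claim about running time.

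\subsection{Related Work}
The earlier upper bounds at large $\kappa$ come from {\em ultrasparsifiers}: reweighted subgraphs with $n-1+O(n/k)$ edges. These achieve $\kappa=O(k^2)$ \cite{bss,js} and $\kappa=k\lg n\,(\lg\lg n)^{O(1)}$ \cite{kmst}. The journal version of \cite{js} obtains $k^{1+o(1)}$ once $k$ exceeds a fixed power of $\lg n$. For constant $\kappa$ these results give unlabeled sketches of $O(n\lg n/\sqrt\kappa)$ bits, and we know of no better earlier bound for cuts. Our objects have auxiliary vertices, so they do not give new bounds for subgraphs.

Preconditioners with auxiliary vertices go back to Gremban \cite{gremban}, and Koutis and Miller \cite{km} built them from clusterings. Forests attached to a small core are the $j$-trees of M\k{a}dry \cite{madry}, with a spectral version in \cite{cpw}. The guarantees for $j$-trees lose powers of $\lg n$. Approximation of all cuts by a single tree began with R\"acke \cite{racke}; see \cite{rs,onetree} for later bounds. There the factor has to grow with $n$. Theorem \ref{thm:cutskel} shows that a core of any fixed linear size removes this dependence.

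\subsection{Techniques}
The spectral lower bound follows the plan of \cite{ckst}: prove that graphs sharing a sketch are combinatorially close, then count. In place of regular graphs we use graphs made of paths of length about $\kappa$, and closeness means that every edge of one graph is short in the other.

Most of the work is in the upper bounds. We cut $G$ into clusters of at most $k$ vertices and replace each cluster by a tree. The clusters come from minimizing a weighted boundary, in the spirit of the decompositions of \cite{racke,rs}. This does not yet give a small core, because the clusters may be much smaller than $k$. They have to be merged into $O(n/k)$ groups, which need not be connected.

Our main tool for this is Lemma \ref{lem:group}. It says that the states of any positive semidefinite reversible Markov chain $K$ can be split into $O(\tr K)$ groups so that, for every function at once, the variance within groups is at most a constant times the Dirichlet form. Its proof uses the solution of the Kadison--Singer problem \cite{mss}. It remains to find a chain of trace $O(n/k)$ with a small Dirichlet form. For quadratic forms we run a walk on $G$ for time about $k$, and bound the trace by counting spanning forests. For cuts we can afford to cross a whole cluster in one step, and $O(\lg k)$ steps are enough. This difference produces the separation.

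\subsection{Notation and Organization}
We write $w(S,S')$ for the weight of the edges between disjoint sets, $\partial S=w(S,V\setminus S)$, and $G[P]$ for an induced subgraph. For a vector $\nu$ we put $\nu(S)=\sum_{u\in S}\nu_u$. The symbol $\lg$ is the logarithm to base $2$. Implied constants are absolute, and $n$ is sufficiently large in statements about $\Lab$ and $\Unl$.

Section 2 contains the lower bounds, which are short. Section 3 gives the spectral construction, and Section 4 adapts it to cuts.

\section{Lower Bounds for Spectral and Cut Sketches}
\begin{theorem}\label{thm:lb}
For $2\le\kappa\le2^{\sqrt{\lg n}}$,
\[ \Lab_\cut(n,\kappa)\ge\lg n!+\Omega(n\lg\lg n),\qquad
\Lab_\spec(n,\kappa)\ge\lg n!+\Omega(n\lg n/\kappa+n\lg\lg n).\]
\end{theorem}

The spectral bound rests on a form of rigidity that holds at every $\kappa$.

\begin{lemma}[Rigidity at Large Error]\label{lem:rigid}
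Let $r>3\kappa$ be an integer. Let $G$ be an unweighted graph of maximum degree at most $3$ whose vertices of degree $3$ are pairwise at distance at least $2r$. If $H$ is unweighted and $L_H\preceq\kappa L_G$, then the ends of each edge of $H$ are at distance less than $r$ in $G$.
\end{lemma}
\begin{proof}
Fix $u$. At most one vertex within distance $r-1$ of $u$ has degree $3$. Hence, for each $i<r$, at most three edges join the vertices at distance $i$ from $u$ to those at distance $i+1$. The vector $x_v=\max(0,r-\mathrm{dist}_G(u,v))$ therefore has $G(x)\le3r$. An edge of $H$ from $u$ to a vertex at distance at least $r$ would give $H(x)\ge r^2>\kappa G(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Let $r=\lfloor3\kappa\rfloor+1$ and $m=\lfloor n/6r\rfloor$. Take a path on $n-m(2r-1)$ vertices, called the spine. Name its vertices in positions $2r,4r,\dots,4mr$ as $a_1,\dots,a_m,b_1,\dots,b_m$. For a permutation $\sigma$ of $\{1,\dots,m\}$, join each $a_i$ to $b_{\sigma(i)}$ by a new path of length $2r$. Finally, label the $n$ vertices in any way.

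There are $m!\,n!$ choices. A choice is determined by the resulting graph and the sequence of labels on the spine, so we obtain at least $m!\,n!/(n3^n)$ different graphs. Each satisfies the hypothesis of Lemma \ref{lem:rigid}, and its balls of radius $r-1$ have at most $3r$ vertices. If two of them, $G$ and $H$, share a sketch, then $L_H\preceq\kappa L_G$. Given $G$, the lemma leaves at most $(3r)^{3n}$ possibilities for $H$. Thus
\begin{equation}\label{eqn:speclb}
\Lab_\spec(n,\kappa)\ge\lg n!+\lg m!-O(n\lg\kappa).
\end{equation}
This is $\lg n!+\Omega(n\lg n/\kappa)$ when $\kappa\le c_0\lg n/\lg\lg n$, for a small constant $c_0$.

For cuts, let $b=\lceil\lg\lg n\rceil$, $q=\lfloor\sqrt{\lg n}/4\rfloor$ and $\rho=2\kappa$. Take $N=\lfloor n/2^b\rfloor$ disjoint paths on $2^b$ vertices each, and leave the other vertices isolated. For $1\le a<b$, give weight $\rho^{b-a}$ to the middle edge of every dyadic interval of $2^{a+1}$ vertices. Each remaining edge spans a dyadic interval of two vertices, and receives any of the weights $\rho^{b+1},\dots,\rho^{b+q}$. All weights lie in $[1,n]$, and there are at least $n!\,q^{n/3}$ choices of labels and weights.

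The minimum cut between two vertices is $0$ or a power of $\rho$, so a $\kappa$-cut sketch determines it exactly. These values reveal the label sets of all dyadic intervals and the weights of their middle edges. They leave open only the order of the paths, the order of the two halves of each interval, and the order of the isolated vertices. One sketch therefore serves at most $N!\,2^n(2^b)!\le8^n$ choices, which gives the bound on $\Lab_\cut$.

This bound also applies to $\Lab_\spec$. When $\kappa>c_0\lg n/\lg\lg n$ we have $n\lg n/\kappa=O(n\lg\lg n)$, so together with \eqref{eqn:speclb} it covers the whole range.
\end{proof}

\section{Upper Bound for Spectral Sketches}
\begin{definition}
A {\em skeleton} on $V$ is a weighted graph $T$ made of a rooted forest with at most $3n$ nodes, whose childless nodes are the elements of $V$, and of {\em core edges} between roots. For $x\in\R^V$, let $T_\spec(x)$ be the minimum of $T(z)$ over real extensions $z$ of $x$ to all nodes. For $x\in\{0,1\}^V$, let $T_\cut(x)$ be the minimum over $\{0,1\}$-valued extensions.
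\end{definition}

\begin{theorem}\label{thm:specskel}
For every weighted graph $G$ and integer $k\ge2$, there is a skeleton $T$ with $O(n/k)$ core edges such that $G(x)\le T_\spec(x)\le O(k)\,G(x)$ for all $x\in\R^V$.
\end{theorem}

Components can be treated separately, so in the construction we assume that $G$ is connected. The first two lemmas build the forest. They also record bounds involving $\lg k$, for use in Section 4.

\begin{lemma}[Partitioning]\label{lem:part}
Let $P\subseteq V$ be nonempty and let $1\le m\le k$ be an integer. There is a partition of $P$ into parts of size at most $m$ with the following properties, where $\nu_u=w(u,V\setminus Q)$ for $u$ in the part $Q$.
\begin{enumerate}
\item[(a)] $\nu(S)\le4\,\partial S$ for every $S\subseteq P$ with $|S|\le m$.
\item[(b)] $\partial S\le17\min(m/|Q|,\lg k)\,w(S,Q\setminus S)$ for every part $Q$ and $S\subseteq Q$ with $|S|\le|Q|/2$.
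\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi(s)=1+\frac{s}{2m}+\frac{\lg s}{2\lg k}$ is increasing and lies in $[1,2]$ for $1\le s\le m$. Among partitions into parts of size at most $m$, choose one minimizing $\sum_Q\psi(|Q|)\,\partial Q$. We may assume $S\neq\emptyset$ in both claims.

For (a), remove $S$ from the existing parts and make it a new part. We have
\[\partial(Q\setminus S)=\partial Q-\nu(Q\cap S)+w(Q\cap S,Q\setminus S),\]
and the last terms sum to at most $\partial S$. So the cost rises by at most $2\partial S-\nu(S)+2\partial S$, and this quantity must be nonnegative.

For (b), split $Q$ into $S$ and $S'=Q\setminus S$. Here $\partial Q=\nu(S)+\nu(S')$ and $\partial S=\nu(S)+w(S,S')$, and likewise for $S'$. Minimality gives
\[ \big(\psi(|Q|)-\psi(|S|)\big)\,\nu(S)\le4\,w(S,S').\]
The first factor is at least $\max\big(\frac{|Q|}{4m},\frac1{2\lg k}\big)$. Hence $\nu(S)\le16\min(m/|Q|,\lg k)\,w(S,S')$, and adding $w(S,S')$ proves (b).
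\end{proof}

Apply the lemma to $V$ with $m=k$, and call the parts the {\em clusters of level $0$}. If $n\le k$ we take the single part $V$. Recursively, apply the lemma with $m=\lfloor|P|/2\rfloor$ to each cluster $P$ of level $j$ with $|P|\ge2$. The parts are the children of $P$ and have level $j+1$. Clusters of level $j$ are thus produced with $m\le k2^{-j}$, and $j\le\lg k$. There are at most $2n$ clusters. We identify the singletons with the vertices.

Given $x\in\R^V$, let $y_P$ be a {\em median} of $x$ on $P$: a value taken by $x$ on $P$ with at most $|P|/2$ vertices of $P$ strictly on either side. Define
\[ D_j(x)=\sum_{P\text{ of level }j}\ \sum_{u\in P}w(u,V\setminus P)(x_u-y_P)^2 .\]
For any assignment $z$ of values to the nodes of the forest, define
\[ B_j(z)=\sum_{Q\text{ of level }j}\partial Q\cdot(z_Q-z_{\mathrm{parent}(Q)})^2 .\]
The form $B_0$ will make sense once the clusters of level $0$ have been given parents.

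\begin{lemma}\label{lem:median}
For every $x\in\R^V$ and $j\ge0$,
\[ D_j(x)\le68\Lambda_j\,G(x)\qquad\text{and}\qquad B_{j+1}(y)\le272\Lambda_j\,G(x),\]
where $\Lambda_j=k2^{-j}$. If $x\in\{0,1\}^V$, the same bounds hold with $\Lambda_j=\lg k$.
\end{lemma}
\begin{proof}
Let $P$ have level $j$ and $|P|\ge2$, and let $\nu$ be the vector belonging to its partition into children. We use (a) for that partition and (b) for the partition that produced $P$. For $S\subseteq P$ with $|S|\le|P|/2$, they give
\[ \nu(S)\le\alpha\,w(S,P\setminus S),\qquad \alpha=68\min(k2^{-j}/|P|,\lg k).\]
Let $\Delta_1,\dots,\Delta_h$ be the gaps between consecutive distinct values of $x$ on $P$. Let $S_i\subseteq P$ consist of the vertices separated from $y_P$ by the $i$th gap. Then $|S_i|\le|P|/2$ and $|x_u-y_P|=\sum_{i:u\in S_i}\Delta_i$. By Cauchy--Schwarz,
\begin{equation}\label{eqn:median}
\sum_{u\in P}\nu_u(x_u-y_P)^2\le h\sum_i\nu(S_i)\Delta_i^2\le h\alpha\sum_iw(S_i,P\setminus S_i)\Delta_i^2\le h\alpha\,G[P](x).
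\end{equation}
In general $h\le|P|$, and for $x\in\{0,1\}^V$ we have $h\le1$. In each case $h\alpha\le68\Lambda_j$.

The clusters of one level are disjoint, singletons contribute nothing to $D_j$, and $w(u,V\setminus P)\le\nu_u$. Summing \eqref{eqn:median} therefore gives the first bound. For the second, write $\partial Q=\nu(Q)$ for each child $Q$ of $P$, and use $(y_Q-y_P)^2\le2(x_u-y_Q)^2+2(x_u-y_P)^2$ for $u\in Q$. This yields $B_{j+1}(y)\le2D_{j+1}(x)+136\Lambda_jG(x)$, and $\Lambda_{j+1}\le\Lambda_j$.
\end{proof}

Next we merge the clusters of level $0$. We need the theorem of Marcus, Spielman and Srivastava \cite{mss}, in the extension to arbitrary rank due to Cohen, Br\"and\'en and Bownik.

\begin{theorem}[{\cite[Theorems 1.1 and 1.5]{bownik}}]\label{thm:mss}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] Let $Y_i$ be finitely many independent random positive semidefinite matrices, each with finitely many values. If $\sum_i\E Y_i\preceq I$ and $\E\tr Y_i\le\delta$ for all $i$, then $\|\sum_iY_i\|\le(1+\sqrt\delta)^2$ for some outcome.
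\item[(b)] Let $A_1,\dots,A_{2N}$ be positive semidefinite, with traces at most $\delta$ and sum $A\preceq I$. Then some set $J$ of $N$ indices has $\|\sum_{i\in J}A_i-A/2\|\le2\sqrt\delta+\delta$.
\end{enumerate}
\end{theorem}

The next lemma is the known method of repeated halving \cite{nou,bownik}; for rank one see also \cite{cnw}. We include the proof to have the exact statement we need.

\begin{lemma}\label{lem:sparse}
Let $A_i$ be finitely many positive semidefinite matrices with sum $A\preceq I$, and let $\tau\ge\max(1,\tr A)$. There are $s_i\ge0$, only $O(\tau)$ of them nonzero, with $\|\sum_is_iA_i-A\|\le1/2$.
\end{lemma}
\begin{proof}
Let $N_0=3600\lceil\tau\rceil$, and choose $N=2^hN_0$ at least twice the number of matrices. Split each nonzero $A_i$ into $\lceil N\tr A_i/2\tau\rceil$ equal pieces and pad with zeros. This gives $N$ matrices, each of trace at most $2\tau/N$.

Suppose we have $N'>N_0$ matrices of trace at most $2\tau/N'$, with sum at most $2I$. Apply Theorem \ref{thm:mss}(b) to these matrices scaled by $1/2$. Keep the selected matrices at twice their current size and discard the rest. The trace bound persists with $N'/2$ in place of $N'$, and the sum moves by at most $12\sqrt{\tau/N'}$. Stop when $N_0$ matrices remain. The total movement is at most $\frac{12}{60}\sum_{j\ge1}2^{-j/2}<\frac12$, so the sum does stay below $2I$.
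\end{proof}

Let $\pi$ be a positive vector on a finite set, and write $\langle f,g\rangle_\pi=\sum_i\pi_if_ig_i$. By a {\em kernel} we mean a stochastic matrix $K$ that is self-adjoint and positive semidefinite for this inner product. Its Dirichlet form is
\[\cE_K(f)=\langle f,(I-K)f\rangle_\pi=\frac12\sum_{i,j}\pi_iK_{ij}(f_i-f_j)^2 .\]

\begin{lemma}[Grouping]\label{lem:group}
For every kernel $K$, the states can be partitioned into $O(\tr K)$ groups with the following property. For every vector $y$ there is a vector $z$, constant on each group, with $\|y-z\|_\pi^2\le80\,\cE_K(y)$.
\end{lemma}
\begin{proof}
Treating irreducible classes separately, we may assume that the eigenvalue $1$ is simple. Put $\tau=\tr K\ge1$. Let $U$ be the span of the eigenvectors with eigenvalues in $[1/2,1)$, and let $d=\dim U\le2\tau$. If $d=0$ one group suffices, so let $d\ge1$. Choose a basis $\phi_1,\dots,\phi_d$ of $U$ that is orthonormal for $\cE_K$, and put $X_i=(\phi_1(i),\dots,\phi_d(i))\in\R^d$.

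{\em Choosing centers.} Let $A_i'$ be the self-adjoint operator with $\langle f,A_i'f\rangle_\pi=\pi_i(Kf)_i^2$, and let
\[ A_i''=\frac12\sum_j\pi_iK_{ij}(X_i-X_j)(X_i-X_j)^T .\]
The operators $A_i'\oplus A_i''$ sum to $K^2\oplus I_d$, which has norm $1$ and trace at most $3\tau$. Take weights $s_i$ from Lemma \ref{lem:sparse}. Their support $C$ is nonempty and has size $O(\tau)$. The second block gives $\sum_cs_cA_c''\preceq\frac32I_d$. The first block and the inequality $I-K^2\preceq2(I-K)$ give, for every $f$,
\begin{equation}\label{eqn:centers}
\|f\|_\pi^2\le2\cE_K(f)+\|Kf\|_\pi^2\le2\cE_K(f)+\sum_{c\in C}s_c\pi_c(Kf)_c^2+\frac12\|f\|_\pi^2 .
\end{equation}

{\em A fractional assignment.} Let $Y\succeq0$ be a $d\times d$ matrix of trace $1$. Write $|v|_Y^2=v^TYv$, and put
\[ f_i=\min_{c\in C}|X_i-X_c|_Y .\]
Since $|f_i-f_j|\le|X_i-X_j|_Y$, we have $\cE_K(f)\le\tr Y=1$. For $c\in C$, Jensen's inequality gives
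\[\pi_c(Kf)_c^2\le\pi_c\sum_jK_{cj}|X_j-X_c|_Y^2=2\tr(YA_c'').\]
So the sum over $C$ in \eqref{eqn:centers} is at most $3$, and
\[\sum_i\pi_i\min_{c\in C}|X_i-X_c|_Y^2=\|f\|_\pi^2\le10 .\]
This holds for every $Y$. By the minimax theorem, there are random centers $c(i)\in C$, which we take to be independent, such that
\[\sum_i\E\big[\pi_i(X_i-X_{c(i)})(X_i-X_{c(i)})^T\big]\preceq10I_d .\]

{\em Rounding.} At most $d$ terms of this sum have trace greater than $10$. For those $i$, redefine $c(i)=i$, which makes the term zero. Divide by $10$ and apply Theorem \ref{thm:mss}(a) with $\delta=1$. We obtain a fixed map $c$ for which the sum is at most $40I_d$. Equivalently,
\[\sum_i\pi_i(y'_i-y'_{c(i)})^2\le40\,\cE_K(y')\qquad\text{for all }y'\in U .\]
The groups are the nonempty fibers of $c$, and there are at most $|C|+d$ of them.

Finally, write $y=a\mathbf1+y'+y''$, where $y'\in U$ and $y''$ belongs to eigenvalues below $1/2$. Put $z_i=a+y'_{c(i)}$. Since $\|y''\|_\pi^2\le2\cE_K(y'')$, we get $\|y-z\|_\pi^2\le80\cE_K(y')+4\cE_K(y'')\le80\cE_K(y)$.
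\end{proof}

We apply this when $n>k$. The states are the clusters of level $0$, with $\pi_P=\partial P>0$.

\begin{lemma}\label{lem:speckernel}
There is a kernel $K$ on the clusters of level $0$ with $\tr K\le2n/k$, such that the medians $y$ of any $x\in\R^V$ satisfy $\cE_K(y)\le72k\,G(x)$.
\end{lemma}
\begin{proof}
Let $\nu$ belong to the partition of level $0$, let $M=\mathrm{diag}(\nu)$, and let $N=M+4kL_G$. The matrix $N$ is positive definite with nonpositive off-diagonal entries, so $N^{-1}$ has nonnegative entries. Also $N^{-1}M\mathbf1=\mathbf1$. Let $Z$ be the matrix whose columns are the indicators of the clusters, and put
\[\Pi=Z^TMZ=\mathrm{diag}(\pi),\qquad K=\Pi^{-1}Z^TMN^{-1}MZ .\]
Then $K$ is a kernel. Completing the square and using Lemma \ref{lem:median},
\[\cE_K(y)=\min_{x'\in\R^V}\Big((x'-Zy)^TM(x'-Zy)+4k\,G(x')\Big)\le D_0(x)+4k\,G(x)\le72k\,G(x).\]
The columns of $M^{1/2}Z\Pi^{-1/2}$ are orthonormal, so $\tr K\le\tr(MN^{-1})$.

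We bound this trace with random rooted forests, for which see \cite{ag}. By the matrix-tree theorem,
\[\det(L_G+sM)=\sum_F\ \prod_{e\in F}w_e\prod_{\text{roots }r\text{ of }F}s\nu_r ,\]
where $F$ ranges over the spanning forests of $G$ with one root in each tree. Take $s=1/4k$, and draw $F$ with probability proportional to its term. Differentiating the logarithm in $s$ shows that $\tr(MN^{-1})$ is the expected number of trees in $F$. At most $n/k$ trees have more than $k$ vertices.

To count the others, consider a forest with one marked tree, on a vertex set $S$ with $|S|\le k$. Summing over the root of the marked tree gives a factor $\nu(S)/4k$, which is at most $\partial S/k$ by Lemma \ref{lem:part}(a). Now $\partial S$ is the factor we get by leaving the marked tree unrooted and summing over an added edge $e$ that leaves $S$. Adding $e$ produces a rooted forest $F'$. The pair $(F',e)$ determines the marked configuration, since the marked tree is the rootless component of $F'-e$. Each $F'$ has fewer than $n$ edges. The expected number of trees with at most $k$ vertices is therefore at most $n/k$.
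\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:specskel}]
Suppose $n>k$. Lemmas \ref{lem:group} and \ref{lem:speckernel} partition the clusters of level $0$ into $O(n/k)$ groups. Add a root for each group, as the parent of its clusters. Let $H$ be the graph on the roots obtained from $G$ by contracting each group. By \cite{bss}, there is a graph $\tilde H$ with $O(n/k)$ edges and $L_H\preceq L_{\tilde H}\preceq2L_H$. Define $T$ by
\begin{equation}\label{eqn:T}
T(z)=5\Big(\tilde H(z)+\sum_{j\ge0}(j+1)^2B_j(z)\Big).
\end{equation}
If $n\le k$, the cluster $V$ is the root, and we omit $\tilde H$ and $B_0$ here and below.

For the lower bound, let $z$ extend $x$. Route each edge $uv$ of $G$ along the forest if $u$ and $v$ have the same root. Otherwise route it up to the two roots and across the corresponding edge of $H$. A route uses at most one edge of $H$ and at most two edges of each $B_j$. As $1+2\sum_j(j+1)^{-2}<5$, Cauchy--Schwarz bounds $(x_u-x_v)^2$ by five times the sum of the squared increments of $z$ along the route, with those in $B_j$ multiplied by $(j+1)^2$. The edge above a cluster $Q$ is used only by edges of $G$ that leave $Q$, and these have total weight $\partial Q$. Summing over $uv$ gives $G(x)\le T(z)$.

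For the upper bound, let $z$ equal the medians $y$ on the clusters. On the roots, give it the values supplied by Lemma \ref{lem:group}. Then $B_0(z)\le80\cE_K(y)=O(k)G(x)$. By Lemma \ref{lem:median},
\[\sum_{j\ge1}(j+1)^2B_j(z)\le272\sum_{j\ge1}(j+1)^2k2^{1-j}\,G(x)=O(k)\,G(x).\]
For an edge $uv$ between different groups, write the difference of the two root values as a sum of five differences, passing through the median at level $0$, then $x_u$, then $x_v$, then the other median. This gives
\begin{equation}\label{eqn:core}
H(z)\le5\big(G(x)+D_0(x)+B_0(z)\big),
\end{equation}
which is also $O(k)G(x)$.
\end{proof}

\begin{theorem}\label{thm:specsize}
For $2\le\kappa\le2^{\sqrt{\lg n}}$, both $\Unl_\spec(n,\kappa)$ and $\Lab_\spec(n,\kappa)-\lg n!$ are $\Theta(n\lg n/\kappa+n\lg\lg n)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:lb} and \eqref{eqn:labels}, it suffices to bound $\Unl_\spec$ from above. Let $G$ have weights in $[1,n]$, and let $T$ be the skeleton just constructed. Its weights are at most $n^{O(1)}$, and those in the forest are at least $1$.

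The ends $a,b$ of a core edge are joined in $H$ by a path of at most $n$ edges of weight at least $1$, so $(z_a-z_b)^2\le nH(z)$. Raising every core weight below $n^{-3}$ to $n^{-3}$ therefore adds at most $H(z)$ to $T(z)$. Then round every weight up to a power of $2$. Together these changes lose a factor of at most $4$.

The shape of the forest takes $O(n)$ bits, as a string of balanced parentheses. We rename the vertices in the order in which they appear in this string. Each weight takes $O(\lg\lg n)$ bits, and the ends of a core edge take $O(\lg n)$. The total is
\begin{equation}\label{eqn:bits}
O(n\lg n/k+n\lg\lg n)
\end{equation}
bits for a $Ck$-spectral sketch, where $C$ is an absolute constant. If $\kappa\ge2C$, take $k=\lfloor\kappa/C\rfloor$. For smaller $\kappa$, the sparsifier of \cite{bss} takes $O(n\lg n)$ bits.
\end{proof}

\begin{remark}
Combine Theorem \ref{thm:specsize} with the bounds of \cite{bss,ckst} for $\kappa$ near $1$, using monotonicity in between. The result is the single formula
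\[\Lab_\spec(n,\kappa)=\lg n!+\Theta\Big(\frac{\kappa}{(\kappa-1)^2}\,n\lg n\Big)\qquad\text{for }1+\omega(n^{-1/4})\le\kappa\le\frac{\lg n}{\lg\lg n}.\]
\end{remark}

\section{Upper Bound for Cut Sketches}
\begin{theorem}\label{thm:cutskel}
For every weighted graph $G$ and integer $k\ge2$, there is a skeleton $T$ with $O(n/k)$ core edges such that $G(x)\le T_\cut(x)\le O(\lg^2k)\,G(x)$ for all $x\in\{0,1\}^V$.
\end{theorem}

We keep the clusters of Section 3 and change the kernel. As before, $G$ is connected, and a kernel is needed only if $n>k$. The next proof adapts Nash's truncation argument for heat kernels. Related bounds on eigenvalues from the expansion of small sets appear in \cite{gy,abs}.

\begin{lemma}\label{lem:cutkernel}
There is a kernel $K$ on the clusters of level $0$ with $\tr K\le3n/k$, such that the medians $y$ of any $x\in\{0,1\}^V$ satisfy $\cE_K(y)\le O(\lg^2k)\,G(x)$.
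\end{lemma}
\begin{proof}
Let $G'$ be obtained from $G$ by contracting each cluster of level $0$. Its degrees are $\pi_P$. Let $W=I-\frac12\Pi^{-1}L_{G'}$ be its lazy random walk. This is a kernel, and $G'(f)=2\cE_W(f)$.

Suppose $g\ge0$ is supported on clusters containing at most $k$ vertices in total. Apply Lemma \ref{lem:part}(a) to the level sets of $g^2$, and then Cauchy--Schwarz:
\[\|g\|_\pi^2\le4\sum_{\{P,Q\}}w(P,Q)\,|g_P^2-g_Q^2|\le4\sqrt{G'(g)}\sqrt{2\|g\|_\pi^2}.\]
Hence $\|g\|_\pi^2\le64\,\cE_W(g)$.

Fix a cluster $R$ and an integer $t\ge0$. Put
\[ f_P=(W^t)_{PR},\qquad\theta_R=\frac1k\sum_P|P|f_P,\qquad g=\max(f-\theta_R,0).\]
By Markov's inequality, the support of $g$ contains at most $k$ vertices. Also $f^2\le g^2+2\theta_Rf$, $\cE_W(g)\le\cE_W(f)$ and $\sum_P\pi_Pf_P=\pi_R$. So $\|f\|_\pi^2\le64\cE_W(f)+2\theta_R\pi_R$. After division by $\pi_R$, this reads
\[ (W^{2t})_{RR}\le64\,(W^{2t}-W^{2t+1})_{RR}+2\theta_R .\]
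Since $W^t$ is stochastic, $\sum_R\theta_R=n/k$. Write $a_t=\tr W^{2t}$, and note that $\tr W^{2t+1}\ge a_{t+1}$. Summing over $R$ gives
\[ a_{t+1}-\frac{2n}k\le\frac{63}{64}\Big(a_t-\frac{2n}k\Big).\]
As $a_0\le n$, the kernel $K=W^{2t}$ with $t=\lceil64\ln k\rceil$ has trace at most $3n/k$.

From $I-W^{2t}\preceq2t(I-W)$ we get $\cE_K(y)\le t\,G'(y)$. The medians of $x$ lie in $\{0,1\}$, where squared differences obey the triangle inequality. So $G'(y)\le G(x)+D_0(x)\le69\lg k\cdot G(x)$ by Lemma \ref{lem:median}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutskel}]
Form the groups from this kernel by Lemma \ref{lem:group}, and define $H$ and $\tilde H$ as before. In place of \eqref{eqn:T}, set
\[ T(z)=\tilde H(z)+\sum_{j\ge0}B_j(z),\]
again omitting $\tilde H$ and $B_0$ if $n\le k$. For a $\{0,1\}$-valued extension $z$ of $x$, the earlier routing and the triangle inequality give $G(x)\le T(z)$.

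For the upper bound, let $z$ equal the medians on the clusters. On the roots, round the values supplied by Lemma \ref{lem:group} to the nearer of $0$ and $1$. Rounding at most doubles the distance to any median, so $B_0(z)\le320\cE_K(y)=O(\lg^2k)G(x)$. There are at most $\lg k$ other levels, and each contributes $O(\lg k)G(x)$ by Lemma \ref{lem:median}. The core contributes $O(\lg^2k)G(x)$ by \eqref{eqn:core}.
\end{proof}

\begin{theorem}\label{thm:cutsize}
There is a constant $c>0$ such that, for $2\le\kappa\le2^{\sqrt{\lg n}}$,
\[\Omega(n\lg\lg n)\le\Lab_\cut(n,\kappa)-\lg n!\le\Unl_\cut(n,\kappa)\le O\big(2^{-c\sqrt\kappa}\,n\lg n+n\lg\lg n\big).\]
In particular, both quantities are $\Theta(n\lg\lg n)$ if also $\kappa\ge(\lg\lg n)^2/c^2$.
\end{theorem}
\begin{proof}
The first two inequalities are Theorem \ref{thm:lb} and \eqref{eqn:labels}. The encoding that led to \eqref{eqn:bits} applies unchanged to the skeleton of Theorem \ref{thm:cutskel}. It gives a $C\lg^2k$-cut sketch, for an absolute constant $C$. Take $k=\lfloor2^{\sqrt{\kappa/C}}\rfloor$ if $\kappa\ge C$, and use \cite{bss} otherwise.
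\end{proof}

\begin{remark}
Theorem \ref{thm:cutsize} rules out a lower bound for cuts of the form $\lg n!+\Omega(n\lg n/\kappa^a)$, valid for all constant $\kappa$, for every fixed $a$. It does not determine the true rate of decay. We do not know whether $\Unl_\cut(n,\kappa)=o(n\lg n)$ for some constant $\kappa$.
\end{remark}

\end{document}
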